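\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Defying Dimensions by Counting Monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grolmusz proved that, modulo a fixed integer with at least two distinct prime divisors, a 1-a-strong representation of the product of two $n\times n$ matrices can be computed with $n^{o(1)}$ non-scalar multiplications. We give a short, self-contained proof, with the same bound and for the same moduli. It rests on one binomial identity and on counting monomials.
\end{abstract}

\section{Introduction}

Large matrices are expensive to store and to multiply. Grolmusz \cite{G-defy} found that modulo 6 their dimensions can be reduced drastically if one accepts a relaxed answer, called a \emph{1-a-strong representation}. Regard each entry of the answer as a polynomial in the input entries. The wanted monomials must have their correct coefficients, but other monomials may appear too, as long as the coefficient of each is divisible by 2 or by 3. This is a guarantee about coefficients; it does not let one recover the numerical value of the exact answer.

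Throughout, $m=p_1^{e_1}\cdots p_r^{e_r}$ is the prime decomposition of a fixed modulus with $r\ge2$, and $n\ge3$. Implied constants depend only on $m$. Both results below involve the quantity
\begin{equation}\label{bound}
\exp\Big(O\Big(\sqrt[r]{\log n\,(\log\log n)^{r-1}}\Big)\Big),
\end{equation}
which is $n^{o(1)}$. For $n\times n$ matrices $X$ and $Y$ of variables, we reprove the following theorems of \cite{G-defy}:
\begin{itemize}
\item A linear map compresses $X$ to a square matrix of order (\ref{bound}), from which a second linear map produces a 1-a-strong representation of $X$ modulo $m$.
\item A 1-a-strong representation of $XY$ modulo $m$ can be computed with (\ref{bound}) non-scalar multiplications. This is the main theorem of \cite{G-defy}.
\end{itemize}
No result from the literature is used in the proofs.

\subsection{Earlier Results: Matrix Product}

The exact product can be computed with fewer than $n^3$ multiplications, as in the algorithms of Strassen \cite{Str} and of Coppersmith and Winograd \cite{CW}, but it needs at least $n^2$. For the 1-a-strong representation, Grolmusz first obtained $n^{2+o(1)}$ multiplications \cite{G-near}, and then $n^{o(1)}$ \cite{G-defy}.

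\subsubsection{Which multiplications are counted?}

As in \cite{G-defy}, additions and multiplications by constants are free. A \emph{bilinear $\Sigma\Pi\Sigma$ circuit} forms some products, each of a linear form in $X$ and a linear form in $Y$, and outputs linear combinations of them. Its cost is the number of products.

\subsection{Earlier Results: Matrix Storage}

Compression comes from low-rank matrices whose diagonal entries can be told from all their other entries modulo $m$. The factorizations of such matrices are now known as \emph{matching vector families}. Grolmusz \cite{G-sets,G-rank} constructed them with rank (\ref{bound}), using the polynomials of Barrington, Beigel and Rudich \cite{BBR}. Simpler constructions were given by Kutin \cite{Kutin}, by Chen \cite{Chen} for products of two primes, and by Sudan, whose version is presented by Dvir, Gopalan and Yekhanin \cite{DGY}. Gopalan \cite{Gop} placed Grolmusz's construction and the related ones of Frankl and Wilson \cite{FW} and Alon \cite{Alon} in a common framework. A recent account \cite{Sar} lists Grolmusz's parameters as still the best known. We do not improve them.

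\section{Preliminaries}

\subsection{A-strong representations}

\begin{definition}[\cite{G-near,G-defy}]
Let $f=\sum_I a_Ix_I$ and $g=\sum_I b_Ix_I$ be polynomials, where $x_I$ runs over the monomials. Then $g$ is a \emph{1-a-strong representation} of $f$ modulo $m$ if, for every $I$, the congruence $a_I\equiv b_I\pmod{p_s^{e_s}}$ holds for at least one $s$, and holds for all $s$ unless $a_I\equiv0\pmod m$. For matrices of polynomials this is required entry by entry.
\end{definition}

Call an integer \emph{negligible} if it is divisible by at least one of $p_1^{e_1},\dots,p_r^{e_r}$. Every multiple of a negligible integer is negligible. If we add to $f$ monomials that do not occur in it, with negligible coefficients, we obtain a 1-a-strong representation of $f$.

\begin{example}
Modulo 6, the polynomial $x_1y_1+x_2y_2+2x_1y_2+3x_2y_1$ is a 1-a-strong representation of $x_1y_1+x_2y_2$. Modulo 12 it is not, because 2 is divisible by neither 4 nor 3.
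\end{example}

\subsection{Previous proofs for a-strong representations}

The proof in \cite{G-defy} starts from a representation of the dot product \cite{G-near}. That comes from a representation of $\sum_{i\ne j}x_iy_j$ \cite{G-sym}, which depends in turn on \cite{BBR}. The shortest earlier substitute for this chain that we know is the construction in \cite{DGY}, which has three stages:
\begin{enumerate}
\item For each prime $p_s$, Lucas' theorem gives a low-degree multilinear polynomial over $\mathbb Z_{p_s}$ that tests the weight of a 0-1 vector modulo a power of $p_s$.
\item The coefficients of these polynomials are merged by the Chinese remainder theorem.
\item The merged polynomial is restricted to each set of a uniform family, and the restrictions are converted into coefficient vectors and evaluation vectors.
\end{enumerate}
Moduli with repeated prime factors need a further step.

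We replace these stages by a single count over the integers. It is a product of binomial coefficients, each of which equals \emph{exactly} 1 on the diagonal. Hence the contributions of different primes, and of repeated primes, are simply multiplied together, and no congruences have to be solved. A one-line identity takes the place of Lucas' theorem. The objects being counted index the columns of the factorization, so no multivariate polynomial has to be built or expanded.

We have not seen this count used before, but its surroundings are borrowed. Counting inside the members of a uniform set system to factor a matrix of binomial coefficients is the method of Frankl and Wilson \cite{FW}. The use of prime powers near $k^{1/r}$ whose product exceeds $k$ is due to Barrington, Beigel and Rudich \cite{BBR}. Polynomials for different primes, one of which vanishes at each off-diagonal position, appear in \cite{Alon,Gop}, and passing from $p$ to $p^e$ by taking a power is standard. The algorithms in Theorems \ref{compress} and \ref{main} are essentially Grolmusz's \cite{G-defy}. We verify them by reading off coefficients, in place of his composition of representations and his generalized matrix product.

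\section{Our proof for matrix compression}

Let $k$ be the least positive integer with $k^k\ge n$, and let $q_s$ be the least power of $p_s$ greater than $k^{1/r}$. Then $q_1\cdots q_r>k$ and $q_s\le p_sk^{1/r}$. For integers $d\ge0$ put
\[
P(d)=\prod_{s=1}^r\binom{d+q_s-1}{q_s-1}^{e_s}.
\]

\paragraph{Divisibility.}
Clearly $P(0)=1$. Let $1\le d\le k$. The $q_s$ are pairwise coprime and their product exceeds $d$, so some $q_s$ does not divide $d$. For this $s$, the identity
\[
d\binom{d+q_s-1}{q_s-1}=q_s\binom{d+q_s-1}{q_s}
\]
forces $p_s$ to divide the binomial coefficient on the left. Hence $P(d)$ is negligible.

\paragraph{Counting.}
Take $k^2$ auxiliary variables. A \emph{list} is a sequence of monomials in these variables: first $e_1$ monomials of degree less than $q_1$, then $e_2$ of degree less than $q_2$, and so on up to $q_r$. Repetitions and the monomial 1 are allowed. There are $\binom{d+q-1}{q-1}$ monomials of degree less than $q$ in $d\ge0$ variables. So exactly $P(d)$ lists use only variables from a given $d$-element set, and the total number of lists is $t=P(k^2)$.

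Since $\binom{k^2}{k}\ge k^k\ge n$, we can choose distinct $k$-element sets $A_1,\dots,A_n$ of variables, say the lexicographically first ones. Define $n\times t$ matrices $B$ and $C$ with entries 0 and 1, and with columns indexed by the lists $L$, as follows:
\begin{align*}
B_{iL}=1&\iff\text{every variable occurring in $L$ lies in $A_i$},\\
C_{jL}=1&\iff\text{no variable occurring in $L$ lies in $A_j$}.
\end{align*}
Entry $(i,j)$ of $BC^T$ counts the lists that use only variables from $A_i\setminus A_j$. Thus
\[
(BC^T)_{ij}=P(|A_i\setminus A_j|).
\]
For $i=j$ this is $P(0)=1$. For $i\ne j$ it is negligible, because $1\le|A_i\setminus A_j|\le k$.

\paragraph{Size.}
A monomial of degree less than $q_s$ is a product of $q_s-1$ factors, each of which is a variable or 1. Therefore
\[
\log t\le\sum_{s=1}^r e_sq_s\log(k^2+1)=O\big(k^{1/r}\log k\big)
=O\Big(\sqrt[r]{(k\log k)(\log k)^{r-1}}\Big).
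\]
From $(k-1)^{k-1}<n$ we get $k\log k=O(\log n)$, and hence $\log k=O(\log\log n)$. So $t$ is bounded by (\ref{bound}).

\medskip
This completes the proof of the following statement.

\begin{theorem}\label{factor}
Let $m$ be fixed, with $r\ge2$ distinct prime divisors. There are explicit $n\times t$ 0-1 matrices $B$ and $C$, with $t$ bounded by {\rm(\ref{bound})}, such that the integer matrix $M=BC^T$ has all diagonal entries equal to $1$ and all other entries negligible.\qed
\end{theorem}

\begin{example}
For $m=6$ and $k=8$ we have $q_1=4$, $q_2=3$ and $P(d)=\binom{d+3}{3}\binom{d+2}{2}$. The values at $d=0,1,\dots,8$ are
\[
1,\ 12,\ 60,\ 200,\ 525,\ 1176,\ 2352,\ 4320,\ 7425.
\]
Each value after the first is divisible by 2 or by 3.
\end{example}

The compression theorem follows at once.

\begin{theorem}\label{compress}
Let $m$, $B$, $C$ and $t$ be as in Theorem \ref{factor}, and let $X=\{x_{ij}\}$ be an $n\times n$ matrix of variables. Then $B^TXB$ is a $t\times t$ matrix, and $C(B^TXB)C^T$ is a 1-a-strong representation of $X$ modulo $m$.
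\end{theorem}

\begin{proof}
The last matrix is $M^TXM$. In its entry $(i,j)$, the coefficient of $x_{\alpha\beta}$ is $M_{\alpha i}M_{\beta j}$. This is 1 if $(\alpha,\beta)=(i,j)$, and negligible otherwise.
\end{proof}

\section{Our proof for matrix multiplication}

The main theorem needs only Theorem \ref{factor}.

\begin{theorem}\label{main}
Let $m$ be fixed, with $r\ge2$ distinct prime divisors, and let $X=\{x_{ij}\}$ and $Y=\{y_{ij}\}$ be $n\times n$ matrices of variables. A 1-a-strong representation of $XY$ modulo $m$ can be computed by an explicit bilinear $\Sigma\Pi\Sigma$ circuit with
\[
\exp\Big(O\Big(\sqrt[r]{\log n\,(\log\log n)^{r-1}}\Big)\Big)=n^{o(1)}
\]
multiplications.
\end{theorem}

\begin{proof}
Take $B$, $C$ and $M=BC^T$ from Theorem \ref{factor}, and compute
\[
W=B\,\big[(C^TXB)(C^TYB)\big]\,C^T=MXMYM.
\]
Multiplying by the 0-1 matrices $B$ and $C^T$ takes only additions. The two matrices in parentheses are $t\times t$, and their entries are linear forms in $X$ and in $Y$, respectively. Multiplying them by the schoolbook rule therefore gives a bilinear $\Sigma\Pi\Sigma$ circuit for all of $W$ with $t^3$ products. The number $t^3$ is again bounded by (\ref{bound}).

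Entry $(i,j)$ of the output is
\[
W_{ij}=\sum_{\alpha,\beta,\gamma,\delta=1}^n
M_{i\alpha}M_{\beta\gamma}M_{\delta j}\;x_{\alpha\beta}\,y_{\gamma\delta},
\]
and different quadruples $(\alpha,\beta,\gamma,\delta)$ give different monomials. The terms with $\alpha=i$, $\beta=\gamma$ and $\delta=j$ have coefficient 1, and they add up to $\sum_\beta x_{i\beta}y_{\beta j}=(XY)_{ij}$. Every other coefficient is a multiple of an off-diagonal entry of $M$, so it is negligible. Hence $W$ is a 1-a-strong representation of $XY$ modulo $m$.
\end{proof}

\end{document}
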